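# A Compactness Proof of Global Convergence for a Modified Stochastic Limited Memory BFGS Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short proof is given of the global convergence theorem of Liu, Li and Zhang for their stochastic limited memory BFGS algorithm. The update is unchanged when its data are rescaled, so all the iteration matrices lie in one compact set of positive definite matrices. This gives both eigenvalue bounds at once, with no trace, determinant, inverse update or norm recursion. One telescoping sum completes the proof, and the upper bound on the step size is removed. The original proof uses two conditions that its statement omits. We state them, and show by counterexamples that the theorem is false if either is dropped.

**Keywords:** nonconvex stochastic optimization; quasi-Newton method; limited memory BFGS; global convergence; compactness

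## 1. Introduction

Training a machine learning model often amounts to solving

$$\min_{x\in\mathbb R^n} f(x)=\mathbb E[T(x,\tau)], \tag{1}$$

where $\tau$ is a random sample and $f$ is smooth but possibly nonconvex. Stochastic approximation [2] moves along a sampled gradient $g_k$. Stochastic quasi-Newton methods add a matrix $H_k$ built from recent curvature information:

$$x_{k+1}=x_k-\alpha_kH_kg_k. \tag{2}$$

In the limited memory BFGS method [3], $H_k$ results from at most $r$ updates of a simple initial matrix. In [4], Byrd et al. analyzed a stochastic version for strongly convex problems. Nonconvex problems were treated with damping by Wang et al. [5], and with skipped updates by Berahas and Takáč [6]. In [1], Liu, Li and Zhang combined a modified secant vector, inspired by [7], with a cautious test of the kind introduced in [8]. They called the method LMLBFGS. Their main result, Theorem 2 of [1], asserts that $\liminf_k\mathbb E\|\nabla f(x_k)\|^2=0$.

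The main work in such a theorem is to find positive constants with

$$h_1I\preceq H_k\preceq h_2I\quad\text{for all }k. \tag{3}$$

We know of three approaches. The first passes to $B_k=H_k^{-1}$ and estimates its trace and determinant [1,3,4,6]; recent work still uses trace and determinant estimates [9,10]. The second, the shortest known to us, uses one norm recursion for $H_k$ and another for $B_k$ (see [5] and the bounds in [11], Lemma 4.1). The third estimates the eigenvalues of each update directly [12]. For LMLBFGS, all three also need preliminary estimates of the modified secant vector and of the initial matrix. Two questions arise:

- Can (3) be proved without any of these estimates?
- Which hypotheses does the convergence theorem really need?

Because $\alpha_k\to0$, the values of $h_1$ and $h_2$ do not matter for convergence, and their existence follows from compactness. The only calculations needed are that the update ignores scale and preserves positive definiteness. Both facts are classical, and normalizing to obtain compactness is a standard device, but we have not seen them combined to prove (3). The probabilistic step is the usual summation argument, as in [13], Section 4.3, and we claim no novelty for it. It makes the supermartingale theorem used in [1,5] unnecessary.

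As for the second question, Theorem 2 of [1] is false if read literally. We prove its full conclusion under the conditions that its published proof uses, and without its step size bound.

Section 2 describes the algorithm, Section 3 proves convergence, and Section 4 derives the complexity bound. Section 5 contains the counterexamples, which are not needed for the proof. Section 6 concludes.

## 2. Premise Setting and Algorithm

### 2.1. The Modified Update

Let $g_k$ be the mean of $z$ stochastic gradients at $x_k$, computed from the batch $\tau_k$. For $j\ge2$, the method of [1] records the triple $p_j=(s_j,y_j,\theta_j)$, where

$$s_j=x_j-x_{j-1},\qquad y_j=g_j-g_{j-1},\qquad \theta_j=2[f(x_{j-1})-f(x_j)]+(g_j+g_{j-1})^Ts_j. \tag{4}$$

For any triple $p=(s,y,\theta)$ with $s\ne0$, the modified secant vector is

$$y^*=y+\frac{\theta\,(s^Ty)}{\max\{(s^Ty)^2,\|s\|^4\}}\,y. \tag{5}$$

Fix $m>0$. We call $p$ *accepted* if

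$$s\neq0\quad\text{and}\quad s^Ty^*\ge m\|s\|^2. \tag{6}$$

Making this test strict would change nothing below. An accepted triple updates a matrix $H$ to

$$U(H,p)=Q^THQ+\rho ss^T,\qquad \rho=\frac1{s^Ty^*},\qquad Q=I-\rho y^*s^T. \tag{7}$$

The initial matrix is $\gamma(p)^{-1}I$ for a chosen *scaling triple* $p$. Here

$$\gamma(p)=\frac{\|y^*\|^2}{s^Ty^*}\qquad\text{or}\qquad \gamma(p)=\max\Big\{\frac{\|y^*\|^2}{s^Ty^*},\,\delta\Big\},\quad\delta>0. \tag{8}$$

Algorithm 2 of [1] uses the first formula with $p=p_k$. Equation (22) of [1] uses the second with $p=p_{k-1}$; we have restored a square missing there. Our analysis allows either formula and any rule for choosing the scaling triple, subject to the assumptions in Section 3.1.

### 2.2. LMLBFGS Algorithm

**Algorithm 1 (LMLBFGS [1]).** Choose $x_1$, a symmetric positive definite $H_1$, step sizes $\alpha_k>0$ and a memory size $r\ge1$. For $k=1,2,\dots$:

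1. Compute $g_k$ and, if $k\ge2$, the triple $p_k$.
2. Set $H=\gamma(p)^{-1}I$ for the scaling triple $p$, or $H=H_1$ if none is available.
3. For $j=\max\{2,k-r\},\dots,k-1$, replace $H$ by $U(H,p_j)$ if $p_j$ is accepted.
4. Set $H_k=H$ and compute $x_{k+1}$ by (2).

## 3. Global Convergence Analysis

### 3.1. Basic Assumptions

The deterministic step sizes satisfy

$$\sum_{k=1}^\infty\alpha_k=\infty,\qquad\sum_{k=1}^\infty\alpha_k^2<\infty. \tag{9}$$

This is condition (24) of [1], where the square is omitted by a misprint. Write $\mathbb E_k$ for expectation conditional on $\tau_1,\dots,\tau_{k-1}$.

**Assumption 1.** *The function $f$ is differentiable and bounded below by $\underline f$, and $\nabla f$ is $L$-Lipschitz.*

**Assumption 2.** *For all $k$, $\mathbb E_k g_k=\nabla f(x_k)$ and $\mathbb E_k\|g_k-\nabla f(x_k)\|^2\le\sigma^2/z$.*

**Assumption 3.** *The matrix $H_k$ is determined by $\tau_1,\dots,\tau_{k-1}$.*

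These are Assumptions 1, 2 and 4 of [1], with the second written for the batch mean. The proof of Theorem 2 in [1] also uses the following conditions.

**Assumption 4.** *(a) Every scaling triple is accepted. (b) There is a constant $\Lambda$ such that every triple used for scaling or updating satisfies*

$$\|y\|\le\Lambda\|s\|,\qquad|\theta|\le\Lambda\|s\|^2. \tag{10}$$

Part (a) is used in [1] when inequalities (41) and (43) there are applied to the initial matrix. Both inequalities of part (b), with $\Lambda=L$, are used in its display (42). Thus Assumption 4 asks for nothing beyond the original argument. Corollary 1 gives two ways to guarantee it, and Section 5 shows that neither part can be omitted.

### 3.2. Key Lemma

**Lemma 1.** *Under Assumption 4, there are deterministic constants $h_1,h_2>0$, independent of the step sizes, for which (3) holds.*

**Proof.** For $t>0$, replacing $(s,y,\theta)$ by $(ts,ty,t^2\theta)$ replaces $y^*$ by $ty^*$. This leaves $U$, $\gamma$, (6) and (10) unchanged. Taking $t=1/\|s\|$, we may therefore regard every triple used as a point of

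$$D=\{(s,y,\theta):\ \|s\|=1,\ \|y\|\le\Lambda,\ |\theta|\le\Lambda,\ s^Ty^*\ge m\}.$$

Since $y^*$ is continuous for $s\ne0$, the set $D$ is compact, and $\gamma$ is continuous and positive on it.

Let $\mathcal P$ be the set of symmetric positive definite matrices. The continuous map $U$ sends $\mathcal P\times D$ into $\mathcal P$. Indeed,

$$v^TU(H,p)v=(Qv)^TH(Qv)+\rho(s^Tv)^2>0\qquad(v\neq0),$$

because $s^Tv=0$ implies $Qv=v$. Hence

$$K_0=\{H_1\}\cup\{\gamma(p)^{-1}I:p\in D\},\qquad K_{i+1}=K_i\cup U(K_i\times D)$$

are compact subsets of $\mathcal P$, and every $H_k$ lies in $K_r$. Take $h_1$ and $h_2$ to be the minimum and maximum of the positive continuous function $v^THv$ over $H\in K_r$, $\|v\|=1$. $\square$

### 3.3. Global Convergence Theorem

The conclusion in [1] contains both an expectation and the words "with probability 1". We prove both versions.

**Theorem 1.** *Let $\{x_k\}$ be generated by Algorithm 1 under Assumptions 1–4 and (9). Then $\sum_k\alpha_k\mathbb E\|\nabla f(x_k)\|^2<\infty$. Consequently,*

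$$\liminf_{k\to\infty}\mathbb E\|\nabla f(x_k)\|^2=0,\qquad\text{and}\qquad\liminf_{k\to\infty}\|\nabla f(x_k)\|=0\ \text{ with probability }1. \tag{11}$$

**Proof.** By Lemma 1, (3) holds. Assumption 2 gives $\mathbb E_k\|g_k\|^2\le\|\nabla f(x_k)\|^2+\sigma^2/z$. Since $\nabla f$ grows at most linearly, each $x_k$ is square integrable by induction, so all expectations below are finite.

The Lipschitz continuity of $\nabla f$ gives

$$f(x_{k+1})\le f(x_k)-\alpha_k\nabla f(x_k)^TH_kg_k+\tfrac12Lh_2^2\alpha_k^2\|g_k\|^2.$$

Put $G_k=\mathbb E\|\nabla f(x_k)\|^2$. By Assumptions 2 and 3, $\mathbb E_k[H_kg_k]=H_k\nabla f(x_k)$, so

$$\mathbb Ef(x_{k+1})\le\mathbb Ef(x_k)-h_1\alpha_kG_k+\tfrac12Lh_2^2\alpha_k^2\Big(G_k+\frac{\sigma^2}z\Big).$$

Since $\alpha_k\to0$, there is a $k_0$ with $\alpha_k\le h_1/(Lh_2^2)$ for all $k\ge k_0$. Summing from $k_0$ yields

$$\frac{h_1}2\sum_{k\ge k_0}\alpha_kG_k\le\mathbb Ef(x_{k_0})-\underline f+\frac{L\sigma^2h_2^2}{2z}\sum_{k\ge k_0}\alpha_k^2<\infty. \tag{12}$$

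As $\sum_k\alpha_k=\infty$, it follows that $\liminf_kG_k=0$. Fatou's lemma then gives $\mathbb E\liminf_k\|\nabla f(x_k)\|^2=0$, which is the second assertion in (11). $\square$

Assumption 4 entered only through (3). The same argument therefore proves Theorem 1 of [1], in which (3) is a hypothesis.

The particular formulas (4) were never used either. This allows Assumptions 3 and 4 to be built into the method.

**Corollary 1.** *Suppose that Assumptions 1 and 2 and (9) hold. At iteration $k$, scale with the latest accepted triple of index less than $k$. Then (11) holds in each of the following cases:*

*(i) The triples are given by (4), and (10) is added to the acceptance test.*

*(ii) In (4), $f$, $g_j$ and $g_{j-1}$ are replaced by $\varphi_j$, $\nabla\varphi_j(x_j)$ and $\nabla\varphi_j(x_{j-1})$. Here $\varphi_j$ is $f$ or the mean loss on the batch $\tau_j$, and every $\nabla\varphi_j$ is $\Lambda$-Lipschitz.*

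**Proof.** Assumptions 3 and 4(a) hold by construction, and so does 4(b) in case (i). In case (ii), $\|y_j\|\le\Lambda\|s_j\|$ is immediate, and

$$\theta_j=\int_0^1\big[\nabla\varphi_j(x_j)+\nabla\varphi_j(x_{j-1})-2\nabla\varphi_j(x_{j-1}+ts_j)\big]^Ts_j\,dt.$$

The integrand has absolute value at most $\Lambda(1-t)\|s_j\|^2+\Lambda t\|s_j\|^2$, which gives (10). Theorem 1 now applies. $\square$

Both safeguards are known. Two-sided acceptance tests appear in [9,11], and differences taken on a common batch appear in [5,14].

## 4. The Complexity of the Algorithm

**Theorem 2.** *Suppose that Assumptions 1–4 hold and that $\alpha_k=ck^{-\beta}$, with $c>0$ and $\beta\in(1/2,1)$. Then $\frac1N\sum_{k=1}^N\mathbb E\|\nabla f(x_k)\|^2<\epsilon$ after $N=O(\epsilon^{-1/(1-\beta)})$ iterations. If $c=h_1/(Lh_2^2)$ for constants satisfying (3), then*

$$\frac1N\sum_{k=1}^N\mathbb E\|\nabla f(x_k)\|^2\le\frac{2L(M_0-\underline f)h_2^2}{h_1^2}N^{\beta-1},\qquad M_0=f(x_1)+\frac{L\sigma^2h_2^2}{2z}\sum_{k=1}^\infty\alpha_k^2. \tag{13}$$

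**Proof.** The step sizes decrease, so

$$\frac1N\sum_{k=1}^NG_k\le\frac1{N\alpha_N}\sum_{k=1}^\infty\alpha_kG_k=O(N^{\beta-1}).$$

For the stated value of $c$, apply (12) with $k_0=1$. $\square$

The constant $M_0$ is the one produced by the proof of Lemma 2 in [1]. Thus (13) is the bound of Theorem 3 in [1], with its nonnegative second term removed.

## 5. Counterexamples

Each problem below satisfies Assumptions 1–3 and one part of Assumption 4, yet both assertions in (11) fail. The step sizes may be arbitrarily small, so an upper bound on them in terms of the problem constants does not restore the theorem.

### 5.1. Scaling with a Rejected Triple

The mechanism here resembles the stagnation of the minimal residual iteration on an indefinite matrix; see [15], Chapter 5, for that iteration.

**Problem 1.** On $\mathbb R^2$, let $f(u,v)=u^2/2+\phi(v)$, where

$$\phi(v)=\begin{cases}-v^2/2,&|v|\le1,\\ (|v|-2)^2/2-1,&|v|\ge1.\end{cases}$$

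Use exact gradients, so that Assumptions 1–3 hold with $L=1$. Assumption 4(b) holds with $\Lambda=1$, by the calculation in Corollary 1. Put $w_1=\min\{m,1\}$, $x_1=(1,e^{-w_1})$ and $H_1=w_1I$. Scale with $p_k$ or $p_{k-1}$, as printed in [1], using either formula in (8).

**Proposition 1.** *If $0<\alpha_k\le1/24$ for all $k$, then $\|\nabla f(x_k)\|\ge1/e$ for all $k$.*

**Proof.** Write $x_j=(u_j,v_j)$ and $w_j=\ln(u_j/v_j)$. We show by induction that, for some $t_j\in(0,1/6]$,

$$u_{j+1}=(1-t_j)u_j,\qquad v_{j+1}=(1+t_j)v_j,\qquad w_j/2\le w_{j+1}<w_j. \tag{14}$$

Suppose this holds for $j<k$. Then $v_1\le v_j<u_j\le1$ for $j\le k$, so these iterates lie where $f=(u^2-v^2)/2$. For $2\le j\le k$, it follows that $\theta_j=0$ and

$$s_j=-t_{j-1}(u_{j-1},-v_{j-1}),\qquad y_j^*=-t_{j-1}(u_{j-1},v_{j-1}).$$

Consequently,

$$0<\frac{s_j^Ty_j^*}{\|s_j\|^2}=\frac{s_j^Ty_j^*}{\|y_j^*\|^2}=\tanh w_{j-1}<w_{j-1}\le m.$$

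All these triples are rejected. Hence $H_k=\eta_kI$, with $0<\eta_k\le w_{\max\{1,k-2\}}\le4w_k$. The first two relations in (14) hold for $j=k$ with $t_k=\alpha_k\eta_k\le w_k/6\le1/6$. The third follows from

$$0<w_k-w_{k+1}=\ln\frac{1+t_k}{1-t_k}\le\frac{2t_k}{1-t_k}\le3t_k\le\frac{w_k}2.$$

This completes the induction, and $\|\nabla f(x_k)\|\ge v_k\ge v_1\ge1/e$. $\square$

The proof also covers equation (22) of [1] without the restored square. Since $\|y_j^*\|<1$, the bound on $\eta_k$ still holds.

### 5.2. Differences from Independent Batches

Such differences are a recognized source of instability [6,14]. In the next problem they stop the method short of the minimizer of a convex function.

**Problem 2.** Let $n=z=1$ and $f(x)=-x+\frac12\max\{x-1,0\}^2$. Put $\varepsilon_k=1/(k+1)$ and $g_k=f'(x_k)+\tau_k$, where the $\tau_k$ are independent and

$$\mathbb P(\tau_k=\varepsilon_k)=\frac1{1+\varepsilon_k^2},\qquad\mathbb P(\tau_k=-1/\varepsilon_k)=\frac{\varepsilon_k^2}{1+\varepsilon_k^2}.$$

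The noise has mean $0$ and variance $1$. Take $x_1=0$ and $H_1=1$, use the triples (4), and scale with the latest accepted triple of index less than $k$. Assumptions 1–3 and 4(a) then hold.

**Proposition 2.** *Let $\alpha_k=a/k$, with $0<4a\le\min\{1,1/m\}$. With positive probability, $f'(x_k)=-1$ for every $k$.*

**Proof.** The event $A=\{\tau_k=\varepsilon_k\text{ for all }k\}$ has probability $\prod_k(1+\varepsilon_k^2)^{-1}>0$. We show that on $A$,

$$0<s_j\le\frac{4a}{j(j+1)}\qquad(j\ge2). \tag{15}$$

These bounds sum to $2a<1$, so they keep the iterates in the region where $f'=-1$.

Since $H_1=H_2=1$, we have $s_2=a/2$ and $s_3=a/3$, which satisfy (15). Suppose (15) holds through $j=k+1$, where $k\ge2$. Then $g_j=-1+\varepsilon_j$ for $j\le k+1$, so

$$y_k=\varepsilon_k-\varepsilon_{k-1}=-\frac1{k(k+1)},\qquad\theta_k=(\varepsilon_k+\varepsilon_{k-1})s_k.$$

As $|y_k|\ge s_k$, formula (5) gives $y_k^*=y_k+\theta_k/s_k=2\varepsilon_k>ms_k$. Thus $p_k$ is accepted. In one dimension $Q=0$, so $H_{k+1}=s_k/y_k^*=(k+1)s_k/2$. Therefore

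$$0<s_{k+2}=\frac{a(k+1)}{2(k+2)}\,s_k\le\frac{s_k}8\le\frac{4a}{(k+2)(k+3)},$$

where the last step uses $(k+2)(k+3)\le8k(k+1)$. $\square$

In particular, $\mathbb E|f'(x_k)|^2\ge\mathbb P(A)>0$ for every $k$.

The samples can also be made identically distributed. On $A$, the iterates form a strictly increasing deterministic sequence $\bar x_k$. Define $\varepsilon(\bar x_k)=\varepsilon_k$, and $\varepsilon(x)=1$ elsewhere. Generate the two-point noise with parameter $\varepsilon(x)$ from a uniform sample on $[0,1]$. The same trajectory then occurs with the same probability.

## 6. Conclusions

The global convergence of LMLBFGS follows from one compactness argument and one summation, with no upper bound on the step sizes. The same summation gives the complexity result. The two conditions left implicit in [1] cannot be omitted, but they are easy to enforce.

Lemma 1 applies to any limited memory update that is continuous, invariant under rescaling of its data, and preserves positive definiteness. It gives no numerical values for $h_1$ and $h_2$. The convergence theorem needs none, and when they are wanted, estimates such as those in [5,11] remain useful.
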